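# Untied Neural Optimization Kernels: Optimization without Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When all layers of a Neural Optimization Kernel (NOK) network share one rotation, each layer takes a descent step on a fixed objective. In the supervised version, every layer has its own rotation, and hence its own objective. We ask whether the network still optimizes. For Gaussian features and convex regularizers, it does so for every sequence of rotations exactly when the activation is linear or a rectifier. For ReLU, we determine the worst-case total reconstruction error up to a factor of 16, at finite and at infinite width. At infinite width, the $n$-th largest error among the layers has worst-case order $\min(d,\log n)/n$. The total loss of all layers is therefore bounded independently of depth, dimension and weights. The proof identifies the network with a polytope that grows around its Steiner point.

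## 1 Introduction

Unrolled networks turn the steps of an optimization algorithm into trainable layers [2]. The NOK of Lyu and Tsang [1] unrolls proximal gradient descent over a tight frame and trains an orthogonal matrix in each layer. When this matrix is shared, they prove monotonic descent, and an $O(1/T)$ rate for convex regularizers. Their supervised network does not share it. For that network, they remark that descent survives in expectation on isotropic data and can otherwise be weakened.

There is good reason to expect a failure. The objective can jump by a constant amount at every layer, and the objectives have no common minimizer. Dynamic regret bounds [4] grow with the distance travelled by the minimizers, which is linear in the depth here. For unrolled Lasso solvers, Ablin et al. [3] show that a network with convergent parameters can solve the problem only if its deep layers reduce to steps of the original algorithm.

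Three lines of work are close to our methods. Hall and Willett [5] compare an online algorithm with a sequence that follows known dynamics, and our Lemma 1 is a telescoping argument of this type. Güntürk and Thao [6] and Bauschke and Tung [7] prove that products of projections have finite length, for finite regular families of subspaces and finite families of polyhedral cones, respectively. The ReLU network projects onto infinitely many translates of a cone, and finite length can fail for non-polyhedral cones [7]. Bubeck et al. [8] bound the movement of the Steiner point of $T$ nested bodies in a unit ball by $O(\min(d,\sqrt{d\log T}))$. We borrow their idea of charging movement to a monotone support function. Our bodies are not confined to a given ball, and our bound is free of the dimension.

This paper makes four contributions.

- We classify the convex regularizers for which weight sharing can be dropped. Soft-thresholding is not among them.
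- We characterize the worst-case error of the ReLU network by one parameter of its frame, and obtain a sharp law in width, depth and dimension.
- At infinite width, we prove a sharp convergence rate that is uniform in depth and dimension.
- We show that the untied kernel always converges for rectifiers, and find the leading order of its largest value for ReLU.

## 2 Untied Neural Optimization Kernel

Let $d\ge2$. Let $w\in\mathbb R^d$ have a symmetric law $\mu$ with $\mathbb E[ww^\top]=I_d$. The infinite-width choices in [1] are the standard Gaussian $\gamma$ and the uniform law on $\sqrt d\,\mathbb S^{d-1}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The letters $c,C$ denote positive absolute constants.

Define $\mathcal Af=\mathbb E[wf(w)]$ and $\Pi f(w)=w^\top\mathcal Af$. Then $\Pi$ is the orthogonal projection onto linear functions, and $\|\Pi f\|=|\mathcal Af|$.

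Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(0)=0$. The activation is its proximal operator
$$h(y)=\arg\min_s\ \tfrac12(s-y)^2+\phi(s).$$
It is nondecreasing and 1-Lipschitz, and its fixed points are the zeros of $\phi$. We call $h$ a **rectifier** if it is the identity on $[0,\infty)$ or on $(-\infty,0]$. Examples are ReLU, leaky ReLU and ELU.

**Network Structure:** Given an input $x\ne0$ and arbitrary $R_1,R_2,\ldots\in SO(d)$, set $u_t=R_tx$, $f_0=0$ and
$$f_t=h\big(w^\top u_t+(I-\Pi)f_{t-1}\big).\tag{1}$$
The kernel is $k_t(x,x')=\langle f_t(\cdot,x),f_t(\cdot,x')\rangle$. Layer $t$ takes one proximal gradient step on
$$Q_t(f)=\tfrac12|u_t-\mathcal Af|^2+\mathbb E\,\phi(f).$$
Its **excess loss** is $\mathcal E_t=Q_t(f_t)-\inf Q_t$. Its **residual** is the reconstruction error
$$r_t=|x-R_t^\top\mathcal Af_t|=|u_t-\mathcal Af_t|.$$
For a rectifier, $\inf Q_t=0$, attained at $w^\top u_t\pm|w^\top u_t|$ for the appropriate sign. For ReLU, $\mathcal E_t=r_t^2/2$.

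Monotonic descent fails even for Gaussian ReLU networks. If $|x|=1$ and the first $t$ rotations agree, then $r_t=2^{-t}$. Taking $u_{t+1}\perp u_t$ then gives $r_{t+1}\ge1/4$ (Appendix D). The question is therefore how many layers can be bad. All proofs are in the appendices.

**Theorem 1** (Classification of Activations). *Let $\mu=\gamma$.*

1. *If $h$ is linear, then $\mathcal E_t=0$ for all $t\ge1$.*
2. *If $h$ is a rectifier, then $\sum_{t\ge1}\mathcal E_t\le d|x|^2/2$.*
3. *Otherwise, there is $\delta=\delta(\phi,d,|x|)>0$ such that $\mathcal E_t+\mathcal E_{t+1}\ge\delta$ whenever $u_t\perp u_{t+1}$.*

**Remark:** The average excess loss thus tends to zero for all rotations if and only if $h$ is linear or a rectifier. Soft-thresholding, tanh and clipped ReLU fall under the third case. Rectifiers escape because their objectives have minimizers with a common nonlinear part, and (1) passes on only the nonlinear part.

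## 3 Structured Approximation

Let $W\in\mathbb R^{d\times N}$ satisfy $WW^\top=NI_d$. If $\mu$ is uniform on the columns of $W$, then (1) is the width-$N$ network of [1], up to scaling. Symmetry of $\mu$ can be arranged by passing to $[W,-W]$.

For any $\mu$, define
$$\Gamma_T(\mu)=\max_{|v_1|=\cdots=|v_T|=1}\ \mathbb E\max_{t\le T}\,(w^\top v_t)^2.$$
It satisfies $1\le\Gamma_T\le\min(d,T)$.

**Theorem 2** (Total Residual). *For every rectifier and all rotations,*
$$\sum_{t=1}^T\mathcal E_t\le\tfrac12\Gamma_T(\mu)|x|^2,\qquad \sum_{t=1}^Tr_t\le2\,\Gamma_T(\mu)|x|.$$
*For ReLU, and for every $\mu$, $T$ and $x$, there are rotations with $\sum_{t\le T}r_t\ge\frac18\Gamma_T(\mu)|x|$.*

**Remark:** The $O(1/T)$ rate of [1] survives for the average layer, with no assumption on the weights. The Fourier frames in [1] need not be symmetric, but their columns have equal norms and sum to zero. For them, both upper bounds hold with $d$ in place of $\Gamma_T$ (Appendix A).

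We next evaluate $\Gamma_T$. The frames in the upper bound are orthogonal random features [9].

**Theorem 3** (Width and Depth). *If $\mu$ is uniform on the $N$ columns of a frame $W$ whose columns all have norm $\sqrt d$, then*
$$\Gamma_T(\mu)\ge c\min\big(d,\ \log(T+1)+dT/N\big).$$
*Let $W=\sqrt d\,[O_1,-O_1,\ldots,O_J,-O_J]$, where the $O_j$ are independent and Haar distributed on $SO(d)$. With probability at least $1-2e^{-d}$, the reverse inequality holds for all $T$, with $C$ in place of $c$.*

**Remark:** For these frames and ReLU,
$$\max_{R_1,\ldots,R_T}\ \frac1T\sum_{t=1}^T\frac{r_t}{|x|}\ \asymp\ \frac{\min(d,\log(T+1))}{T}+\frac{d}{N+T}.$$
No symmetric equal-norm frame has a smaller order. Width removes the second term and cannot affect the first.

## 4 Convergence Rate at Infinite Width

Theorem 2 bounds the total loss in terms of either the dimension or the depth. For ReLU at infinite width, both can be removed.

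**Theorem 4** (Rate Uniform in Depth and Dimension). *Let $h$ be ReLU, and let $\mu$ be Gaussian or spherical. For all rotations and every set $S$ of $n$ layers,*
$$\sum_{t\in S}r_t\le C\min(d,\log(n+1))\,|x|.\tag{2}$$
*Consequently, the $n$-th largest residual is at most $C\min(d,\log(n+1))|x|/n$, and*
$$\sum_{t=1}^\infty Q_t(f_t)\le C|x|^2.$$
*Conversely, for every $d\ge2$, $n\ge1$ and $x$, there are rotations for which $n$ layers each have residual at least $c\min(d,\log(n+1))|x|/n$.*

**Remark:** The layers outside $S$ can be arbitrarily numerous, and can be chosen to prepare the worst state for those in $S$. The theorem says that they gain only a constant factor. This requires very large width. An equal-norm frame has $\Gamma_N=d$, so by Theorem 2 it can satisfy (2) only if $N+1\ge e^{cd}$. The constant that our proof gives in (2) is very large, and we have not optimized it.

**Intuition:** Take $|x|=1$. Up to a linear function, $f_t$ is the support function of a polytope. Each layer adds a point at distance one from the current Steiner point, and $r_t$ is the distance by which the Steiner point then moves. We show that the diameter of the polytope grows more slowly than its Gaussian mean width $m$. This forces the support function to be large with very high probability, so one more point moves the Steiner point by at most $Ce^{-cm^2}$.

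## 5 The Kernel at Large Depth

The same estimates describe the kernel. Let
$$M_T(w)=\max(0,-w^\top u_1,\ldots,-w^\top u_T),$$
which is the output of a single maxout layer [10].

**Theorem 5** (Untied Kernel).

1. *For every rectifier, every $\mu$ and all rotations, $\lim_{t\to\infty}k_t(x,x')$ exists.*
2. *For ReLU with $\mu=\gamma$ and $|x|=1$,*
$$r_{T+1}\le Ce^{-c\,k_T(x,x)},\qquad \|f_T-M_T\|\le\frac{C\|f_T\|}{\log^{1/4}(2+\|f_T\|)}.$$
*Moreover, $\max_{R_1,\ldots,R_T}k_T(x,x)=(1+o(1))\,\Gamma_T(\gamma)$ as $\min(d,T)\to\infty$.*

**Remark:** A large diagonal value of the kernel certifies a small residual at the next layer, whatever its rotation. The depth estimate in [1] is $k_T(x,x)\le T$. Here the true maximum has order $\min(d,\log T)$, and a maxout layer attains it to leading order.

## 6 Conclusion and Future Work

An untied NOK optimizes for all weights exactly when its activation is linear or a rectifier. For ReLU, we obtained matching upper and lower bounds on the residuals at finite and infinite width. Two questions remain open: the classification for non-convex regularizers, and the exact width at which (2) begins to hold.

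## References

[1] Y. Lyu and I. Tsang. Neural Optimization Kernel: Towards robust deep learning. arXiv:2106.06097.

[2] K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

[3] P. Ablin, T. Moreau, M. Massias and A. Gramfort. Learning step sizes for unfolded sparse coding. NeurIPS, 2019.

[4] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[5] E. C. Hall and R. M. Willett. Online convex optimization in dynamic environments. arXiv:1307.5944.

[6] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. 2023.

[7] H. H. Bauschke and T. T. Tung. The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

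[9] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. NeurIPS, 2016.

[10] I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville and Y. Bengio. Maxout networks. ICML, 2013.

[11] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

## A Proof of Theorem 2

Replacing $h$ by $-h(-\,\cdot)$ and $x$ by $-x$ if necessary, assume that $h$ is the identity on $[0,\infty)$. Then $\phi=0$ on $[0,\infty)$. Since $h$ is 1-Lipschitz, $h(y)\ge y$ everywhere. Define
$$g_t=(I-\Pi)f_t,\qquad \Delta_t=f_t-g_{t-1}-w^\top u_t\ge0,\qquad H_t=\sum_{j\le t}\Delta_j.$$
Applying $\mathcal A$ and $I-\Pi$ to the definition of $\Delta_t$ gives
$$r_t=|\mathcal A\Delta_t|,\qquad g_t=g_{t-1}+(I-\Pi)\Delta_t=(I-\Pi)H_t.\tag{3}$$

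**Lemma 1.** *Suppose that $z\in L^2$, $\mathcal Az=0$, and $z\ge|w^\top u_t|$ for all $t\le T$. Then*
$$2\sum_{t\le T}Q_t(f_t)+\|g_T-z\|^2\le\|z\|^2.$$

*Proof.* The proximal property gives $-\Delta_t\in\partial\phi(f_t)$ pointwise. Since $\phi(z+w^\top u_t)=0$, it follows that
$$\phi(f_t)\le\Delta_t\,(z-g_{t-1}-\Delta_t).$$
By (3) and Pythagoras,
$$\begin{aligned}\|g_t-z\|^2&=\|g_{t-1}+\Delta_t-z\|^2-r_t^2\\&=\|g_{t-1}-z\|^2-2\langle\Delta_t,z-g_{t-1}-\Delta_t\rangle-\|\Delta_t\|^2-r_t^2\\&\le\|g_{t-1}-z\|^2-2Q_t(f_t).\end{aligned}$$
Sum over $t$ and use $g_0=0$. ∎

**Lemma 2.** *If $S\subseteq\{1,\ldots,T\}$ has $n$ elements, then $\sum_{t\in S}r_t\le\sqrt{\Gamma_n}\,\|g_T\|$.*

*Proof.* Choose unit vectors $e_t$ with $r_t=\mathbb E[(w^\top e_t)\Delta_t]$. Let $z'=\max_{t\in S}|w^\top e_t|$. This function is even, so $\mathcal Az'=0$. Since every $\Delta_t$ is nonnegative,
$$\sum_{t\in S}r_t\le\langle z',H_T\rangle=\langle z',g_T\rangle\le\sqrt{\Gamma_n}\,\|g_T\|.\qquad∎$$

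**Lemma 3.** *For ReLU and $|x|=1$, we have $\Delta_t=(-w^\top u_t-g_{t-1})_+$ and $\|g_t\|^2\le\|g_{t-1}\|^2+2r_t$.*

*Proof.* The formula follows from (1), and it implies $f_t\Delta_t=0$. Hence
$$\begin{aligned}\|g_t\|^2\le\|g_{t-1}+\Delta_t\|^2&\le\|g_{t-1}\|^2+2\langle f_t-w^\top u_t,\Delta_t\rangle\\&=\|g_{t-1}\|^2-2u_t^\top\mathcal A\Delta_t.\qquad∎\end{aligned}$$

*Proof of Theorem 2.* Apply Lemma 1 with the even function $z=\max_{t\le T}|w^\top u_t|$. This gives the first bound, together with
$$\|g_T\|\le2\|z\|\le2\sqrt{\Gamma_T}\,|x|.$$
Lemma 2 then gives the second bound. For a frame with columns of norm $\sqrt d$ that sum to zero, use the constants $z=\sqrt d\,|x|$ and $z'=\sqrt d$ in these two proofs.

For the lower bound, take $|x|=1$ by homogeneity. Let $v_1,\ldots,v_T$ attain $\Gamma_T$, and set $u_t=\sigma_tv_t$ with independent uniform signs $\sigma_t$.

Write $\bar g(w)=\frac12(g(w)+g(-w))$. By (3), $\bar g_t=\bar g_{t-1}+\bar\Delta_t$, so $\bar g_t$ is nonnegative and nondecreasing in $t$. Lemma 3 gives $g_{t-1}+\Delta_t=\max(g_{t-1},-w^\top u_t)$, and hence
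$$\mathbb E_{\sigma_t}[g_{t-1}+\Delta_t]\ge\tfrac12\big(|w^\top v_t|+g_{t-1}\big).$$
Taking even parts gives $\mathbb E_\sigma\bar g_t\ge\frac12|w^\top v_t|$. By monotonicity, $\mathbb E_\sigma\bar g_T\ge\frac12\max_t|w^\top v_t|$. Jensen's inequality now yields
$$\mathbb E_\sigma\|g_T\|^2\ge\mathbb E_\sigma\|\bar g_T\|^2\ge\Gamma_T/4.$$
By Lemma 3, some choice of signs has $\sum_{t\le T}r_t\ge\Gamma_T/8$. ∎

## B Proof of Theorem 1

Write $Q_u(f)=\frac12|u-\mathcal Af|^2+\mathbb E\phi(f)$, and let $\phi^*$ be the convex conjugate of $\phi$. The infimum of $Q_u$ need not be attained, so we work with minimizing sequences.

**Lemma 4.** *Let $\mu=\gamma$ and $u\ne0$. There is $\kappa=\kappa(\phi,d,|u|)$ such that $\mathbb E\phi^*(\kappa w^\top u)<\infty$, and every minimizing sequence $(F_n)$ of $Q_u$ satisfies*
$$\mathcal AF_n\to(1-\kappa)u,\qquad \mathbb E\big[\phi(F_n)+\phi^*(\kappa w^\top u)-\kappa\,w^\top u\,F_n\big]\to0.\tag{4}$$

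*Proof.* We have
$$Q_u\big(\tfrac{F+G}2\big)\le\tfrac12Q_u(F)+\tfrac12Q_u(G)-\tfrac18|\mathcal AF-\mathcal AG|^2.$$
So $\mathcal AF_n$ converges to a limit $a$, which is the same for all minimizing sequences. By invariance of $\gamma$, every orthogonal map fixing $u$ also fixes $a$. Thus $a=(1-\kappa)u$, and $\kappa$ depends on $u$ only through $|u|$.

Let $\ell=\lim\mathbb E\phi(F_n)$, and take $G\in L^2$ with $\mathbb E\phi(G)<\infty$. Start from $\inf Q_u\le Q_u((1-\theta)F_n+\theta G)$. Use convexity of $\phi$, let $n\to\infty$, divide by $\theta$, and let $\theta\downarrow0$. This gives
$$\kappa u^\top\mathcal AG-\mathbb E\phi(G)\le\kappa u^\top a-\ell.$$
The supremum of the left side over $G$ is $\mathbb E\phi^*(\kappa w^\top u)$. To see this, maximize pointwise over increasing finite subsets of $\operatorname{dom}\phi$ that contain $0$ and have dense union, and apply monotone convergence.

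It follows that $\mathbb E\phi^*(\kappa w^\top u)$ is finite, and that the expectation in (4) has limit at most zero. Its integrand is nonnegative by the Fenchel–Young inequality. ∎

*Proof of Theorem 1.* If $h$ is linear, induction gives $g_t=0$ and $f_t=h(w^\top u_t)$. This is a fixed point of the proximal gradient map of $Q_t$, so it is a minimizer. Part 2 follows from Theorem 2.

Suppose that $h$ is neither linear nor a rectifier, and that no such $\delta$ exists. By rotation invariance, we can fix $u\perp u'$ of norm $|x|$ and find minimizing sequences $F_n$ of $Q_u$ and $F_n'$ of $Q_{u'}$ with
$$F_n'=h\big(F_n+w^\top(u'-\mathcal AF_n)\big).\tag{5}$$
Each $F_n$ is the output of a layer, so it takes values in the range of $h$.

The variables $\tau=w^\top u$ and $\tau'=w^\top u'$ are independent. Passing to a subsequence, we may assume that the integrands in (4) tend to zero almost surely, for both sequences.

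**Case $\kappa\ne0$.** The convex function $\phi^*$ is finite almost everywhere, hence everywhere. So $y\mapsto py-\phi(y)$ tends to $-\infty$ as $|y|\to\infty$. For all but countably many $p$, its unique maximizer is $\psi(p)=(\phi^*)'(p)$.

Therefore $F_n\to\psi(\kappa\tau)$ and $F_n'\to\psi(\kappa\tau')$ almost surely. The limit of (5) is
$$\psi(\kappa\tau')=h\big(b(\tau)+\tau'\big),\qquad b(\tau):=\psi(\kappa\tau)-(1-\kappa)\tau.$$
By Fubini's theorem, for almost every $\tau$ this holds for almost every $\tau'$.

If $b$ is not almost everywhere constant, two distinct translates of $h$ coincide. Then $h$ is periodic and monotone, so $h=0$. If $b=b_0$ almost everywhere, then $h(b_0+\tau')=b_0+(1-\kappa)\tau'$, so $h$ is affine. Since $h(0)=0$, both alternatives make $h$ linear, a contradiction.

**Case $\kappa=0$.** Here $\mathcal AF_n\to u$ and $\mathcal AF_n'\to u'$. Also $\phi(F_n)\to0$ and $\phi(F_n')\to0$ almost surely.

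Since $h$ is not a rectifier, the zero set of $\phi$ is a compact interval $[\alpha,\beta]$. The distances of $F_n$ and $F_n'$ to this interval tend to zero almost surely. With $\zeta=\tau'-\tau$, equation (5) and monotonicity give
$$h(\alpha+\zeta)\le\beta,\qquad h(\beta+\zeta)\ge\alpha\qquad\text{almost surely}.$$
The law of $\zeta$ has full support, so the range of $h$ lies in $[\alpha,\beta]$. In particular $F_n=h(F_n)$, and (5) implies
$$|F_n'-F_n|\le\min\big(|w^\top(u'-\mathcal AF_n)|,\ \beta-\alpha\big).$$
We obtain the contradiction
$$|u'-u|=\lim|\mathcal A(F_n'-F_n)|\le\big\|\min(|\zeta|,\beta-\alpha)\big\|<\|\zeta\|=|u'-u|.\qquad∎$$

## C Proof of Theorem 3

We first recall the standard estimate
$$\Gamma_T(\gamma)\asymp\min(d,\log(T+1)).\tag{6}$$
For a standard normal $\xi$, we have $\mathbb Ee^{\xi^2/4}=\sqrt2$. This gives $\Gamma_T(\gamma)\le4\log(\sqrt2\,T)$.

For the lower bound, the sphere contains $e^{cd}$ points at mutual distance at least $1/2$. By Sudakov's inequality [11], any $n$ of them satisfy $\mathbb E\max_tw^\top v_t\ge c\sqrt{\log n}$. Together with $1\le\Gamma_T\le d$, this proves (6). The spherical law has the same value of $\Gamma_T$, by homogeneity.

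*Proof of the lower bound.* Averaging over a common Haar rotation of $v_1,\ldots,v_T$ gives $\Gamma_T(\mu)\ge\Gamma_T(\gamma)$. Choosing the $v_t$ along columns of $W$ gives $\Gamma_T(\mu)\ge d\min(1,T/N)$. Combine the two with (6). ∎

*Proof of the upper bound.* The case $d=2$ follows from $\Gamma_T\le d$. For $d\ge3$, we use [12, Theorem 5.17]: if $F$ is $\lambda$-Lipschitz on $SO(d)^J$ for the $\ell_2$ sum of Frobenius distances, then
$$\mathbb P(F\ge\mathbb EF+s)\le e^{-(d-2)s^2/(24\lambda^2)}.$$
Let $o_{ji}$ be the columns of $O_j$. For $v=(v_1,\ldots,v_T)$, put
$$F_v=\Big(\frac1J\sum_{j,i}\max_t\,(o_{ji}^\top v_t)^2\Big)^{1/2}.$$
This is a seminorm in $v$. Its maximum on the ball $\{\max_t|v_t|\le1\}$ is $\sqrt{\Gamma_T(\mu)}$.

For fixed $v$ in this ball, $F_v$ is $J^{-1/2}$-Lipschitz in $(O_j)$, and its mean is at most $\sqrt{\Gamma_T(\gamma)}$. Taking $s^2=216T/J$ gives a tail probability of at most $e^{-3dT}$.

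The ball has a $\frac12$-net, in its own norm, with at most $5^{dT}$ points. The maximum of a seminorm on the ball is at most twice its maximum on the net. So, with probability at least $1-e^{-dT}$,
$$\sqrt{\Gamma_T(\mu)}\le2\sqrt{\Gamma_T(\gamma)}+2\sqrt{216T/J}.$$
Take a union bound over $T$, and use $N=2Jd$, (6) and $\Gamma_T\le d$. ∎

## D Proof of Theorem 4

Take $|x|=1$. For ReLU, $f_t$ is positively homogeneous in $w$. The Gaussian and spherical networks therefore have the same residuals, and we may take $\mu=\gamma$.

We use three standard Gaussian inequalities [11].

- **Poincaré:** $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ for Lipschitz $F$.
- **Concentration:** $\mathbb P(F\le\mathbb EF-s)\le e^{-s^2/(2\lambda^2)}$ for $\lambda$-Lipschitz $F$.
- **Sudakov–Fernique:** if centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

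**The polytope.** Set $s_t=\mathcal AH_t$ and $p_t=s_{t-1}-u_t$. By (3), $g_t=H_t-w^\top s_t$. Lemma 3 then gives $H_t=\max(H_{t-1},w^\top p_t)$. So $H_t$ is the support function of
$$K_t=\operatorname{conv}\{0,p_1,\ldots,p_t\}.$$
Almost everywhere, $\nabla H_t\in K_t$. Gaussian integration by parts gives $s_t=\mathbb E\nabla H_t\in K_t$, which is the Steiner point of $K_t$. In particular,
$$g_t\ge0,\qquad 0\le\Delta_t\le|w^\top u_t|,\qquad r_t=|s_t-s_{t-1}|\le1.$$

Let $m_t=\mathbb EH_t=\mathbb Eg_t$ and $L_t=\operatorname{diam}K_t$. Both are nondecreasing in $t$. Since $K_t$ contains a segment of length $L_t$, we have $L_t\le\sqrt{2\pi}\,m_t$. The Poincaré inequality then gives
$$\|g_t\|^2\le m_t^2+L_t^2\le9m_t^2.\tag{7}$$

In the next three lemmas, fix $t\ge1$ and write $m=m_t$, $L=L_t$ and $\eta=\sqrt{2Lm}$.

**Lemma 5** (Diameter). *$L\le Cm/\sqrt{\log(2+m)}$.*

*Proof.* Suppose that $L\ge2$, and let $j\le t$ be the last layer at which the diameter increased. There is $p\in K_{j-1}$ with $|p-p_j|=L$. Hence
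$$\rho:=|p-s_{j-1}|\ge L-1\ge L/2.$$
Since $\nabla H_{j-1}$ lies in $K_{j-1}$ and has mean $s_{j-1}$,
$$L^2\ge\mathbb E|\nabla H_{j-1}-p|^2=\rho^2+\mathbb E|\nabla g_{j-1}|^2.$$
By the Poincaré inequality, $\operatorname{Var}g_{j-1}\le L^2-(L-1)^2\le2L$.

On the other hand, $g_{j-1}\ge w^\top(p-s_{j-1})=\rho\xi$, where $\xi$ is standard normal. Since $\mathbb Eg_{j-1}\le m$, Chebyshev's inequality gives
$$\mathbb P(\xi\ge1+2m/L)\le\mathbb P(g_{j-1}\ge m+L/2)\le8/L.$$
There is an absolute $L_0\ge e^4$ such that $\mathbb P(\xi\ge\sqrt{\log L})>8/L$ for all $L\ge L_0$. For such $L$, we conclude that $m\ge\frac14L\sqrt{\log L}$.

If $m\le L_0^2$, the lemma follows from $L\le\sqrt{2\pi}\,m$. If $m>L_0^2$, then either $L\le\sqrt m$, or $L>\sqrt m$ and $L\le4m/\sqrt{\frac12\log m}$. ∎

**Lemma 6** (Path of the Steiner Point). *For $0\le i\le j\le t$,*
$$|s_j-s_i|^2\le2L(m_j-m_i).$$
*Consequently, $\mathbb E\max_{0\le j\le t}w^\top s_j\le\eta$. Moreover, there is a subspace $V$ with $\dim V\le\eta^2$ that lies within distance one of each of $s_0,\ldots,s_t$.*

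*Proof.* Let $D=H_j-H_i\ge0$ and $\nu=\mathbb ED=m_j-m_i$. We have $|\nabla D|\le L$. Let $e$ be a unit vector along $s_j-s_i$, and put $\xi=w^\top e$. Cauchy–Schwarz and integration by parts give
$$|s_j-s_i|^2=(\mathbb E[\xi D])^2\le\nu\,\mathbb E[\xi^2D]=\nu\,\big(\nu+\mathbb E[\xi\,\partial_eD]\big)\le\nu(\nu+L).$$
This proves the first claim when $\nu\le L$. When $\nu>L$, use $|s_j-s_i|\le L$.

Let $B$ be a standard Brownian motion. Comparing $w^\top s_j$ with $\sqrt{2L}\,B(m_j)$ by Sudakov–Fernique gives
$$\mathbb E\max_jw^\top s_j\le\sqrt{2L}\ \mathbb E\max_{[0,m]}B=\sqrt{2L}\sqrt{2m/\pi}\le\eta.$$

Finally, group the indices $j$ by the value of $\lfloor2Lm_j\rfloor$. Within a group, the points $s_j$ are at distance at most one from each other. Take one representative from each group, using $s_0=0$ for the first, and let $V$ be their span. ∎

**Lemma 7** (One More Layer). *For every choice of $u_{t+1}$, we have $r_{t+1}\le Ce^{-cm^2}$.*

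*Proof.* Write $w=v+w'$ with $v\in V$ and $w'\in V^\perp$. These two components are independent. Since $H_t(v)\le\max_jv^\top s_j+|v|$, Jensen's inequality and Lemma 6 give $\mathbb EH_t(v)\le2\eta$.

Let $X=\nabla H_t(w)$. Then $X\in K_t$, $\mathbb EX=s_t$, and $X^\top w=H_t(w)$. For every fixed $v_0\in V$,
$$g_t(v_0+w')\ge(X-s_t)^\top(v_0+w').$$
Take the expectation over all of $w$. The terms involving $v_0$ cancel because $\mathbb EX=s_t$, and $\mathbb E[s_t^\top w']=0$. Therefore
$$\mathbb E\,g_t(v_0+w')\ge\mathbb E[X^\top w']=m-\mathbb E[X^\top v]\ge m-\mathbb EH_t(v)\ge m-2\eta.\tag{8}$$

Every point of $K_t$ is within distance two of $V$, and $s_t$ is within distance one. So $w'\mapsto g_t(v_0+w')$ is 3-Lipschitz.

By Lemma 5, $2\eta\le m/2$ once $m$ exceeds an absolute constant $m_*$. In that case, (8) and concentration, applied conditionally on $v$, give
$$\mathbb P(g_t\le m/4)\le e^{-m^2/288}.$$
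If $\Delta_{t+1}>0$, then $g_t\le m/4$ or $-w^\top u_{t+1}\ge m/4$. This event has probability at most $2e^{-m^2/288}$. Since $\Delta_{t+1}\le|w^\top u_{t+1}|$, Hölder's inequality gives, for every unit vector $e$,
$$\mathbb E[(w^\top e)\Delta_{t+1}]\le\sqrt3\ \mathbb P(\Delta_{t+1}>0)^{1/2}\le\sqrt6\,e^{-m^2/576}.$$
For $m\le m_*$, use $r_{t+1}\le1$ and enlarge $C$. ∎

*Proof of the upper bound in Theorem 4.* Theorem 2 bounds the sum in (2) by $2d$. For the logarithmic bound, discard the layers of $S$ with $r_t<1/n$. They contribute at most one in total.

If any layers remain, let $T+1$ be the last of them. Lemma 7 gives $m_T\le C\sqrt{\log(n+1)}$, and this is trivial if $T=0$. Lemma 2, (6) and (7) now give
$$\sum_{t\in S}r_t\le1+r_{T+1}+3\sqrt{\Gamma_n(\gamma)}\,m_T\le C\log(n+1).$$
The bound on the $n$-th largest residual follows. The bound on the total loss follows from $Q_t(f_t)=r_t^2/2$ and $\sum_n\log^2(n+1)/n^2<\infty$. ∎

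*Proof of the lower bound in Theorem 4.* It suffices to treat $n\ge8^4$, since the construction for $n=8^4$ covers smaller $n$ after adjusting $c$. Set
$$q=\min(d,\lfloor\log_8n\rfloor-2)\ge2,\qquad \varepsilon=\frac q{7n}\le\frac{q\,8^{-q}}{400}.$$
We choose all $u_t$ in one $q$-dimensional subspace. The other coordinates of $w$ then play no role, so we may assume $d=q$.

First repeat one unit vector $u$. Induction gives
$$g_t=(1-2^{-t})|w^\top u|,\qquad r_t=2^{-t}.$$
(If the next vector were orthogonal to $u$, integration by parts would give $r_{t+1}\ge\mathbb P(\xi'>|\xi|)=1/4$, for independent standard normals $\xi,\xi'$. This is the example in Section 2.) Stop this phase when $r_t\le\varepsilon$. At that point $\|g_t\|\le1$.

We claim that if $r_t\le\varepsilon$ and $\|g_t\|\le0.9\sqrt q$, then some choice of $u_{t+1}$ gives $r_{t+1}=\varepsilon$. Let $r(u)$ be the next residual, viewed as a function of $u=u_{t+1}$. It is continuous on the sphere. Monotonic descent for a repeated rotation [1, Theorem 1] gives $r(u_t)\le r_t\le\varepsilon$.

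In the other direction, $g_t\ge0$ implies
$$r(u)\ge\mathbb E[(-w^\top u)\Delta_{t+1}]\ge\mathbb E(-w^\top u-g_t)_+^2.$$
The sphere can be covered by $(1+2/\sqrt{0.1})^q\le8^q$ caps of Euclidean radius $\sqrt{0.1}$. So for fixed $w$, a uniform $u$ satisfies $-w^\top u\ge0.95|w|$ with probability at least $8^{-q}$. The average of $r(u)$ is therefore at least
$$8^{-q}\,\big\|(0.95|w|-g_t)_+\big\|^2\ge8^{-q}\big(0.95\sqrt q-\|g_t\|\big)^2\ge\frac{q\,8^{-q}}{400}\ge\varepsilon.$$
The sphere is connected, so the intermediate value theorem proves the claim.

By Lemma 3, each such layer increases $\|g_t\|^2$ by at most $2\varepsilon$. The claim can therefore be applied at least
$$\frac{0.81q-1}{2\varepsilon}\ge\frac{q}{7\varepsilon}=n$$
times. Each of these layers has residual $q/(7n)$, and $q\ge c\min(d,\log(n+1))$. ∎

## E Proof of Theorem 5

*Part 1.* By Appendix A, $\|g_t\|\le2\sqrt d\,|x|$ and $|\mathcal AH_t|\le\sum_jr_j\le2d|x|$. So the nondecreasing sequence $H_t$ is bounded in $L^2$, and it converges there. Hence $g_t=(I-\Pi)H_t$ converges in $L^2$. Now
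$$k_t(x,x')=\langle g_t(\cdot,x),g_t(\cdot,x')\rangle+\big(\mathcal Af_t(\cdot,x)\big)^\top\mathcal Af_t(\cdot,x').$$
The first term converges. The residuals tend to zero and $(R_tx)^\top R_tx'=x^\top x'$, so the second term tends to $x^\top x'$. ∎

*Part 2.* We use the notation of Appendix D with $t=T$. By (7),
$$k_T(x,x)=\|g_T\|^2+|\mathcal Af_T|^2\le9m^2+4.$$
The bound on $r_{T+1}$ now follows from Lemma 7.

Next, $f_T=H_T-w^\top p_T$ with $|p_T|\le L$. Since $p_j=s_{j-1}-u_j$,
$$|H_T-M_T|\le\max_{0\le j\le T}|w^\top s_j|.$$
The right side is $L$-Lipschitz. Its mean is at most $2\eta$, by Lemma 6 and $s_0=0$. The Poincaré inequality and Lemma 5 give
$$\|f_T-M_T\|\le2\eta+2L\le\frac{Cm}{\log^{1/4}(2+m)}.$$
The last expression is increasing in $m$, and $m=\mathbb Ef_T\le\|f_T\|$. This proves the maxout estimate. In particular, $\|f_T\|/\|M_T\|\to1$ whenever either norm tends to infinity.

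Finally, let $z=\max_t|w^\top u_t|=\max(M_T(w),M_T(-w))$. The two functions in this maximum are 1-Lipschitz and have the same mean. The Poincaré inequality therefore gives $\|z-M_T\|\le2$.

The maximum of $\|z\|^2$ over the rotations is $\Gamma_T(\gamma)$. By (6), it tends to infinity with $\min(d,T)$. Hence $\max k_T(x,x)=(1+o(1))\,\Gamma_T(\gamma)$. ∎
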